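# Design-Based Supervised Learning with Disagreement-Only Adjudication

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled datasets are commonly built by giving each item to two coders and sending their disagreements to an expert. Errors shared by both coders are never seen, so existing design-based corrections also require the expert to review a fixed fraction of the agreements. We show that this review is unnecessary when coders are randomly assigned and every item has some chance of being coded correctly. Our estimator, Recoded Design-Based Supervised Learning (R-DSL), gives each adjudicated item to fresh coders until one matches the expert, and uses the number of failures to cancel the unseen errors. It is exactly unbiased, uses no new expert labels, and costs at most two extra coder labels per item on average.

We determine the minimax error for every distribution of item difficulty and every budget of additional expert labels. R-DSL attains it up to a universal constant, without tuning. If nothing is assumed about difficulty, order $\sqrt N$ reviewed agreements among $N$ items are necessary and sufficient for valid intervals of optimal length in the root-$N$ regime. Without recoding, order $N$ are needed. The results extend to any review pipeline that can be rerun, even if its referral rule is undocumented and nonignorable.

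## 1. Introduction

Statistical analyses of texts, images, and records increasingly rely on machine-generated labels. Rectification methods remove the resulting bias with a smaller set of trusted labels (Angelopoulos et al., 2023; Egami et al., 2023). In practice the trusted labels often come from double coding: an expert settles the disputes, and agreements are accepted as they stand.

This workflow is biased, because coders tend to fail on the same items. Diagnostic medicine knows the problem as discrepant analysis (Hadgu, 1996; Miller, 1998). The usual remedies are to model the errors (Walter, 1999; Alonzo, 2014) or to verify some concordant cases (Hawkins et al., 2001). Chew and Williams (2026) develop the second remedy for annotation. Their estimator, PA-DSL, needs no error model, but it requires a known, positive adjudication probability on agreements, called the *floor*. They exclude zero floors and undocumented referral rules from its scope. Recent work on optimal auditing also retains a floor (Lin et al., 2026; Zhou et al., 2026).

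This paper shows how to dispense with the floor. When coders are randomly assigned, whether an item produces a disagreement is itself random. An item on which both coders erred could have reached the expert had a different pair been drawn. The adjudicated items therefore represent the unseen errors, with unknown weights, and ordinary coders can measure those weights.

The ingredients have a long history. Politz and Simmons (1949) weight survey respondents by how often they were at home on earlier evenings, and Fattorini (2006) estimates inclusion probabilities by rerunning a sampling design. Sampling until a success goes back to Haldane (1945). Neu and Bartók (2016) use the waiting time as an inverse-probability weight under the name *geometric resampling*. Our zero-floor estimator applies that device to a review pipeline, and its cost bound is an instance of Kac's (1947) lemma. Slow rates under small selection probabilities are also familiar (Khan and Tamer, 2010; Ma and Wang, 2020). To our knowledge, the removal of adjudication bias by this route and the optimality results below are new.

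**Contributions.** There are three. First, we construct an exactly unbiased pseudo-label for disagreement-only adjudication. Second, we prove that it is minimax among procedures that may buy unlimited coder labels and target additional expert labels adaptively. We obtain the rate for every difficulty distribution, the exact constant in the root-$N$ regime, and the optimal length of confidence intervals. Third, we extend the rate and interval results to arbitrary pipelines that can be rerun.

## 2. Setup: Disagreement-Only Adjudication and Target Estimand

**Observed data.** There are $N$ i.i.d. items, and we omit the item index where possible. Each item has observed features $B=(Q,X)$, comprising a machine score and covariates. It also has a latent label $Y\in\{0,1\}$ and potential coder labels $G_1,G_2,\ldots\in\{0,1\}$.

An item is audited when $R=1$, in which case we see $G_1$ and $G_2$. Put $D=\mathbf 1\{G_1\ne G_2\}$. An audited item goes to the expert if $D=1$, or if an independent coin $V$ with success probability $\rho\in[0,1]$ equals one. The floor $\rho$ may be zero. The *resolved label* $L$ is the expert's ruling when $D=1$ and the common coder label otherwise.

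**Target estimand.** We study the prevalence $\psi=\mathbb EY$ and the logistic projection $\beta_0$, defined by

$$\mathbb E[X\{Y-\operatorname{expit}(X^\top\beta_0)\}]=0 .$$

**Identifying assumptions.**

**Assumption 1 (Known design).** Given the item and all its potential labels, $R$ and $V$ are independent Bernoulli variables with known probabilities $\pi(B)$ and $\rho$. The function $\pi$ is bounded away from zero.

**Assumption 2 (Adjudication correctness).** The expert returns $Y$.

**Assumption 3 (Randomly assigned coders).** Each item has a latent $p\in[0,1]$ such that, given $(B,Y,p)$, the labels $G_1,G_2,\ldots$ are i.i.d. Bernoulli$(p)$.

Assumption 3 holds by design when each label comes from an independent draw from a stable pool of coders who see only the item. Then $p$ is the share of the pool that would answer 1. The law of $(B,Y,p)$, which we call the *population*, is unrestricted. Coders may be biased, and their errors may be strongly dependent given $(B,Y)$.

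The *accuracy* of an item is

$$q=Yp+(1-Y)(1-p).$$

We allow $q<1/2$, so even an infinite majority vote may be wrong. We write $\mathbb E_\circ$ and $\mathbb P_\circ$ for expectation and probability given $(B,Y,p)$.

## 3. Estimator: Recoded DSL

Let $b=\lceil1/\rho\rceil$, with $b=\infty$ when $\rho=0$. Put $S=2Y-1$, and let $U_k$ indicate that $G_1,\ldots,G_k$ are all wrong.

**Step 1: Recoding.** Take each adjudicated item on which at least one coder was wrong. Draw $G_3,G_4,\ldots$ until a label matches the ruling or $b-1$ labels have been drawn. Let $W$ be the number of wrong labels drawn.

**Step 2: Inner correction.** For each audited item, set

$$\boxed{\,M=L+S\Big(\frac{DW}{2}+\frac{V}{\rho}\,U_{b+1}\Big)\,}\tag{1}$$

and omit the last term when $\rho=0$. The correction vanishes on unadjudicated items, so $M$ is observable. With no floor, the rule is to keep every agreed label and to push each ruling outward by one half for each fresh coder who misses it.

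**Step 3: Outer correction and estimating equation.** As in DSL, cross-fit a regression $\hat g$ of $M$ on $B$, and set

$$\widetilde Y=\hat g(B)+\frac{R}{\pi(B)}\{M-\hat g(B)\}.$$

Let $\hat\beta$ solve $\sum_iX_i\{\widetilde Y_i-\operatorname{expit}(X_i^\top\hat\beta)\}=0$.

**Why $M$ is design-valid.** The resolved label is wrong only when both coders are, so $L=Y-SU_2$. Let $u_k=\mathbb E_\circ U_k=(1-q)^k$. Then $u_k-u_{k+1}$ is the probability of $k$ wrong labels followed by a correct one.

The labels are exchangeable, so moving the correct label to the first or second position leaves this probability unchanged. For $2\le k\le b$, these two arrangements form the event $\{D=1,\ W\ge k-1\}$. Summing over $k$ gives

$$\mathbb E_\circ\Big[\frac{DW}2\Big]=\sum_{k=2}^{b}(u_k-u_{k+1})=u_2-u_{b+1}.\tag{2}$$

If $\rho>0$, the last term of (1) supplies the missing $u_{b+1}$. If $\rho=0$ and $q>0$, then $u_\infty=0$. In both cases the correction has mean $Su_2$, which cancels the bias of $L$.

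**Proposition 1 (Design validity, cost, and asymptotic normality).** *Suppose Assumptions 1–3 hold.*

*(a) If $q+\rho>0$, then $\mathbb E_\circ M=Y$.*

*(b) An audited item needs at most $3(1-q)$ extra coder labels in expectation, and at most $2(1-q)$ when $\rho=0$.*

*(c) We have*

$$\mathbb E_\circ|M-Y|\le2(1-q)^2,\qquad \mathbb E_\circ(M-Y)^2\le\frac{5(1-q)^2}{q+\rho}.$$

*When $\rho=0$ and $q>0$, the second moment equals $(1-q)^2(1/q+1/2)$.*

*(d) Fix $\rho$ with $\mathbb E[1/(q+\rho)]<\infty$. Suppose $X$ is bounded and $\mathbf H=\mathbb E[XX^\top\operatorname{expit}'(X^\top\beta_0)]$ is nonsingular. Suppose $\hat g$ takes values in $[0,1]$, uses a fixed number of folds, and satisfies $\|\hat g-g\|_{L^2}=o_p(1)$ for some fixed $g$. Then*

$$\sqrt N(\hat\beta-\beta_0)\rightsquigarrow\mathcal N\big(0,\ \mathbf H^{-1}\operatorname{Var}(\varphi)\,\mathbf H^{-1}\big),$$

*where $\varphi=X\{g+(R/\pi)(M-g)-\operatorname{expit}(X^\top\beta_0)\}$. The sandwich variance estimator is consistent.*

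The proof is in Appendix A.

## 4. Evaluation Design

We evaluate R-DSL by comparing it with all other procedures. From here on every item is audited, the target is $\psi$, and R-DSL is $\hat\psi=N^{-1}\sum_iM_i$.

**Competing procedures.** For $0\le n\le N$, a procedure in $\mathcal A_n$ starts with the two labels on each item and the rulings on their disagreements. It may buy unlimited coder labels on any item. It may also send further items to the expert, chosen adaptively and with randomization, provided their expected number is at most $n$ under every population. R-DSL with $\rho=n/N$ belongs to $\mathcal A_n$.

**Difficulty profiles.** Call an item *hard* if $q<1/2$. A *profile* is a measure $\Gamma$ on $[0,1/2)$ of total mass at most one. It defines the class

$$\mathcal P(\Gamma)=\{P:\ P(q\le x)\le\Gamma[0,x]\text{ for all }x<1/2\}.$$

Let $\delta=\delta(\Gamma,N,n)\ge0$ solve

$$\delta=\int\frac{\Gamma(dx)}{1+\delta\,(Nx+n)}.\tag{3}$$

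The solution exists and is unique because the right side is continuous and nonincreasing in $\delta$. Roughly, $Nx+n$ is the effective expert sample size for items of accuracy $x$. Disagreements supply $Nx$, and the floor supplies $n$.

## 5. Results

We present four claims. Their proofs are in Appendices B–F.

**Claim 1: a fixed panel of coders cannot replace the floor.** The following bound holds even when every item is known to be easy.

**Proposition 2.** *Fix $K\ge2$ and $q_0\in(0,1)$. Suppose a procedure sees $K$ coder labels per item and sees $Y$ whenever they are not unanimous. Suppose it obtains further labels, of either kind, on at most $n$ items in expectation. Over populations with $q\ge q_0$ almost surely, its worst-case mean absolute error is at least $c/\sqrt{n+1}$, where $c=c(K,q_0)>0$. The same bound holds for the worst-case expected length of an interval with coverage at least $7/8$ on these populations.*

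Taking $n=0$ confirms that $\psi$ is not identified from the usual record. PA-DSL, or any other analysis of a fixed panel, needs order $N$ reviewed agreements to reach root-$N$ accuracy. The proposition also shows that the order-$N$ recoding cost of R-DSL is unavoidable.

**Claim 2: recoding attains the minimax error.**

**Theorem 1 (Minimax rate for every profile).** *For every profile $\Gamma$, every $N\ge1$, and every $0\le n\le N$, R-DSL with $\rho=n/N$ satisfies*

$$\frac{N^{-1/2}+\delta}{96}\ \le\ \inf_{\tilde\psi\in\mathcal A_n}\ \sup_{P\in\mathcal P(\Gamma)}\mathbb E|\tilde\psi-\psi|\ \le\ \sup_{P\in\mathcal P(\Gamma)}\mathbb E|\hat\psi-\psi|\ \le\ 8\,(N^{-1/2}+\delta).$$

The estimator does not use $\Gamma$. The lower bound holds even for procedures that know $\Gamma$ and every item's $p$. Hence more coder labels or a better-targeted floor can improve the worst-case error by only a constant factor. With no reviewed agreements, the theorem gives the following rates.

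| Profile | Minimax error at $n=0$ |
|---|---|
| $\int x^{-1}\Gamma(dx)<\infty$ | $N^{-1/2}$ |
| $\Gamma[0,x]=x$ | $(N^{-1}\log N)^{1/2}$ |
| $\Gamma[0,x]=x^\gamma$, $0<\gamma<1$ | $N^{-\gamma/(1+\gamma)}$ |
| $\Gamma\{0\}>0$ | bounded away from zero |

The condition in the first row is necessary and sufficient for root-$N$ estimation without a floor.

In the root-$N$ regime we can also find the exact constant. Let $\mathcal P_\kappa$ contain the populations whose mean odds of a coder error satisfy $\mathbb E[(1-q)/q]\le\kappa$. Let $\hat\psi_r$ be zero-floor R-DSL with $W$ averaged over $r$ independent recodings.

**Theorem 2 (Exact constant).** *For every $\kappa>0$ and all $N,r\ge1$,*

$$\sup_{P\in\mathcal P_\kappa}N\,\mathbb E(\hat\psi_r-\psi)^2\le\frac14+\Big(1+\frac1r\Big)\frac\kappa2 .$$

*For every sequence $n=o(N)$,*

$$\lim_{N\to\infty}\ \inf_{\tilde\psi\in\mathcal A_n}\ \sup_{P\in\mathcal P_\kappa}N\,\mathbb E(\tilde\psi-\psi)^2=\frac14+\frac\kappa2 .$$

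A single recoding is thus asymptotically within a factor of two of optimal, and repetition closes the gap.

**Claim 3: order $\sqrt N$ reviewed agreements remove all conditions on difficulty.** Items with $q=0$ never produce a disagreement, and an analyst may be unwilling to rule them out. Take $N\ge2$, $1\le n\le N$, and $\rho=n/N$. Let $s^2$ be the sample variance of the $M_i$, put $\ell=\log(4/\alpha)$, and define

$$\mathcal C=\hat\psi\pm\Big(\sqrt{\frac{2s^2\ell}{N}}+\frac{7(2b-1)\ell}{3(N-1)}\Big).$$

**Theorem 3 (Optimal intervals).** *Let $0<\alpha\le1/8$. For a profile $\Gamma$, write $\varepsilon=N^{-1/2}+\delta+1/n$.*

*(a) Under every population, $\mathcal C$ covers $\psi$ with probability at least $1-\alpha$.*

*(b) For every $\Gamma$, its expected length is at most $32\,\ell\,\varepsilon$ throughout $\mathcal P(\Gamma)$.*

*(c) Any interval from a procedure in $\mathcal A_n$ with the coverage in (a) has expected length at least $\varepsilon/104$ at some population in $\mathcal P(\Gamma)$.*

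One interval therefore adapts to all profiles. When $\int x^{-1}\Gamma(dx)<\infty$, root-$N$ length is attainable exactly when $n\gtrsim\sqrt N$. Proposition 2 requires $n\gtrsim N$ without recoding, so the saving in additional expert labels is quadratic.

**Claim 4: the same results hold for undocumented pipelines.** Now let $Y\in[0,1]$. A *run* of a pipeline on an item returns a provisional label $L_j\in[0,1]$ and a referral flag $F_j\in\{0,1\}$. In place of Assumption 3, assume that runs $j=0,1,\ldots$ are i.i.d. given the item, including $Y$. Their law is unknown and may depend on $Y$ and on unrecorded features. This covers discretionary referrals, checks of a machine against a human, and screening programs that verify only flagged cases.

Run 0 is the original run, and the item is adjudicated if $F_0=1$ or $V=1$. Rerun each adjudicated item until it is flagged, or until $b-1$ reruns have been made. Let $\tau=\min\{j\ge1:F_j=1\}$ and $\Delta_j=Y-L_j$, and set

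$$M=F_0\Big(Y+\sum_{1\le j<\min(\tau,b)}\Delta_j\Big)+(1-F_0)\Big(L_0+\frac V\rho\,\Delta_0\,\mathbf 1\{\tau\ge b\}\Big).\tag{4}$$

Write $a=\mathbb P_\circ(F_0=1)$ for the item's referral probability and $e=\mathbb E_\circ[(1-F_0)|\Delta_0|]$ for its expected unseen error.

**Theorem 4 (General pipelines).** *The pseudo-label (4) satisfies $\mathbb E_\circ M=Y$ whenever $a+\rho>0$, and uses at most two reruns per item in expectation. Redefine $\mathcal P(\Gamma)$ as the set of populations and pipelines with*

$$\mathbb E[e\,\mathbf 1\{a\le x\}]\le\Gamma[0,x]\quad\text{for all }x<1/2,$$

*and let $\mathcal A_n$ allow unlimited reruns. Then Theorems 1 and 3 hold with the same constants.*

## 6. Discussion

Positivity is usually required of the recorded strata, such as agreements and disagreements. When the referral process can be rerun, it is enough that each item with a possible unseen error has some chance of referral.

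**When recoding helps and when it does not.** Recoding is most useful when shared errors are common, few items defeat nearly every coder, and experts are costly or no longer available.

For example, suppose half the items are positive. One fifth of the positives have $q=0.3$, all other items have $q=1$, and $B$ is uninformative. The resolved labels have bias $-0.049$. Zero-floor R-DSL is unbiased with variance $0.438/N$ and uses $0.14$ extra coder labels per item. PA-DSL with its optimal nuisance has variance $\{0.25+0.0446(1/\rho-1)\}/N$. To match R-DSL it must review 19% of the negative agreements, which is 2.5 times as many items as there are disagreements.

Recoding cannot detect a misconception shared by the whole pool. Theorem 3 gives the expert budget needed to guard against one.

**Design implications.** Coders should be assigned at random, item by item. Recoded items should be mixed into ordinary work so that coders cannot tell they were disputed.

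A small pool is enough, because identity (2) uses only exchangeability. Suppose coders are drawn without replacement from a pool of $J$, and take $\rho=0$ and $b=J-1$. Then $M$ is bounded, and it is unbiased on every item that at least one pool member labels correctly. Two coders plus recoding thus have the same bias as asking all $J$ coders about every item and adjudicating any dissent.

**Scope and limitations.** Recoders must behave like the original coders. Suppose their accuracy on an item is $q'>0$ rather than $q\in(0,1)$. The zero-floor correction then has mean $Sq(1-q)(1-q')/q'$, which is the correct value multiplied by the ratio of the two error odds.

The two-coder estimator does not cover a corpus labeled throughout by one fixed pair, and rerunning a deterministic pipeline reveals nothing. Validity is relative to the expert's ruling. The optimality results concern prevalence and are worst-case over classes, so a particular population may admit a more efficient estimator. We report no experiments.

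## Appendix A. Design Validity, Cost, and Variance

We prove Proposition 1. Let $\xi\ge0$ denote the expression in parentheses in (1), so that $M-Y=S(\xi-U_2)$.

**Design validity.** By (2), $\mathbb E_\circ\xi=u_2$ whenever $q+\rho>0$. This proves (a). If $q=\rho=0$, then $\xi=0$. Thus $\mathbb E_\circ|M-Y|\le2u_2$ in all cases.

**Cost.** For $2\le k\le b$, label $G_{k+1}$ is bought exactly when $G_3,\ldots,G_k$ are wrong and either $D=1$ or $VU_2=1$. This event has probability $2(u_{k-1}-u_k)+\rho u_k$. The first terms sum to at most $2u_1$. When $\rho>0$, the second terms sum to at most $\rho(b-1)u_2\le u_1$. This proves (b).

**Variance.** Let $q>0$. Without the cap, $W$ is geometric with mean $(1-q)/q$ and variance $(1-q)/q^2$. Since $\mathbb P_\circ(D=1)=2q(1-q)$,

$$\mathbb E_\circ(DW/2)^2\le(1-q)^2(1/q-1/2),$$

with equality when $\rho=0$. In that case $\xi U_2=0$, and adding $u_2$ gives the exact formula in (c).

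For $\rho>0$, the floor term has second moment

$$u_{b+1}/\rho\le(1-q)^2\,b(1-q)^{b-1}\le(1-q)^2/q,$$

because $bq(1-q)^{b-1}$ is a binomial probability. The two terms of $\xi$ are never both nonzero. Hence $\mathbb E_\circ\xi^2\le2u_2/q$, and also $\xi\le1/\rho$. It follows that, whenever $q+\rho>0$,

$$\mathbb E_\circ\xi^2\le u_2\min(2/q,\ 1/\rho)\le\frac{3u_2}{q+\rho}.$$

Now use $(\xi-U_2)^2\le\xi^2+U_2$ and $q+\rho\le2$ to obtain (c).

**Asymptotic normality.** By (a), (c), and Assumption 1, $\varphi$ has mean zero and finite variance. Replacing $g$ by $\hat g$ changes it by $X(1-R/\pi)(\hat g-g)$. Given the training folds, these changes are i.i.d. within a fold, with mean zero and second moment $o_p(1)$. The normalized score at $\beta_0$ is therefore $Z_N=N^{-1/2}\sum_i\varphi_i+o_p(1)$.

The estimator minimizes $\sum_i\{\log(1+e^{X_i^\top\beta})-\widetilde Y_iX_i^\top\beta\}$, which is convex for any real $\widetilde Y_i$. The increment of this function from $\beta_0$ to $\beta_0+t/\sqrt N$ is

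$$-t^\top Z_N+\tfrac12t^\top\mathbf Ht+o_p(1)\quad\text{for each fixed }t.$$

A convex process with this expansion, tight $Z_N$, and positive definite $\mathbf H$ has minimizer $\mathbf H^{-1}Z_N+o_p(1)$ (Hjort and Pollard, 1993). This gives the limit law. The fitted scores differ from the $\varphi_i$ by $o_p(1)$ in empirical mean square, and the fitted Hessian converges to $\mathbf H$. Hence the sandwich estimator is consistent. ∎

## Appendix B. Two-Point Bounds and Fixed Panels

All lower bounds take $B$ constant. A *transcript* is everything a procedure observes, including its own randomness. We use the standard two-point method (Tsybakov, 2009), Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bernoulli bound

$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.$$

**Lemma 1.** *Suppose two populations have prevalences $h$ apart, and their transcripts are within total variation $1/2$. Then every estimator has mean absolute error at least $h/4$ under one of them. Every interval with coverage at least $7/8$ under both has expected length at least $h/4$ under each.*

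*Proof.* The two absolute errors sum to at least $h$ on every transcript. The two risks therefore sum to at least $h(1-\mathrm{TV})\ge h/2$. Under either population, the interval contains both prevalences with probability at least $1-2/8-1/2=1/4$. ∎

**Lemma 2.** *Suppose $P$ and $P'$ give $p$ the same law. Let $k(p)=\mathrm{kl}\{P'(Y=1\mid p),\,P(Y=1\mid p)\}$. For a procedure in $\mathcal A_n$, the transcript laws satisfy*

$$\mathrm{KL}(P'\,\|\,P)\le N\,\mathbb E[2p(1-p)k(p)]+n\sup_pk(p).$$

*Proof.* Add every $p_i$ and every potential coder label to the transcript. These have the same law under $P$ and $P'$. Given them, the $Y_i$ are independent, with laws depending only on $p_i$. The procedure reveals the $Y_i$ one at a time and chooses each index from past information. By the chain rule, the divergence is $\mathbb E'\sum_{i\text{ revealed}}k(p_i)$. The initial disagreements contribute the first term of the bound, and the additional expert labels contribute at most the second. ∎

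**Proof of Proposition 2.** We match moments, as in non-identification arguments for capture–recapture (Link, 2003). Choose distinct $x_0,\ldots,x_K\in(q_0,1)$. Lagrange interpolation gives weights $\lambda_j$ such that $f(0)=\sum_j\lambda_jf(x_j)$ for all polynomials $f$ of degree at most $K$. Taking $f=1$ shows that

$$\Lambda:=\sum_j\lambda_j^+=1+\sum_j\lambda_j^-.$$

Let $P_1$ put mass $\lambda_j^+/\Lambda$ on $(Y,p)=(1,x_j)$. Let $P_0$ put mass $\lambda_j^-/\Lambda$ on $(1,x_j)$ and mass $1/\Lambda$ on $(0,0)$. Both have $q\ge q_0$, and their prevalences differ by $1/\Lambda$.

The probability of any pattern of $K$ labels is a polynomial of degree $K$ in $p$, so the patterns have the same law under both populations. Under both, every non-unanimous item has $Y=1$. The initial records therefore have the same law.

Now let $P_t=(1-t)P_0+tP_1$. Each item's mixture component is Bernoulli$(t)$ and independent of its initial record. Reveal the component whenever the procedure returns to an item. Given the component, further labels on that item carry no information about $t$.

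Compare $t=1/2+1/(4\sqrt{n+1})$ with $t=1/2$. The divergence is at most $4n(t-1/2)^2\le1/4$. Lemma 1 gives the result with $c=1/(16\Lambda)$. ∎

## Appendix C. The Minimax Rate

We prove Theorem 1. Write $m(x)=Nx+n$. Put $w(x)=1/\{1+\delta m(x)\}$ for $x<1/2$, and $w(x)=0$ otherwise. Equation (3) and the inequality $\delta mw\le1$ give

$$\int w\,d\Gamma=\delta,\qquad\int m\,w^2\,d\Gamma\le1.\tag{5}$$

Since $w$ is nonnegative and nonincreasing, $\mathbb Ew(q)\le\delta$ throughout $\mathcal P(\Gamma)$.

**Upper bound.** Let $I=\mathbf 1\{q<1/2,\ \delta m(q)<1\}$ and decompose

$$\hat\psi-\psi=(\bar Y-\psi)+\frac1N\sum_iI_i(M_i-Y_i)+\frac1N\sum_i(1-I_i)(M_i-Y_i).$$

The first term has mean absolute value at most $1/(2\sqrt N)$. Since $I\le2w(q)$, Proposition 1(c) bounds the mean absolute value of the second by $4\delta$.

When $I=0$ we have $q+\rho>0$, so the summands of the third term are centered. Items with $q\ge1/2$ have conditional second moment at most $5/2$. Hard items with $I=0$ have conditional second moment at most $5N/m(q)\le10N\delta w(q)$. The third term thus has variance at most $5/(2N)+10\delta^2$. Altogether,

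$$\mathbb E|\hat\psi-\psi|\le\big(\tfrac12+\sqrt{5/2}\big)N^{-1/2}+(4+\sqrt{10})\,\delta\le8(N^{-1/2}+\delta).$$

**First lower bound.** Let $p=Y$, with prevalence $1/2$ or $1/2+1/(4\sqrt N)$. Both populations lie in $\mathcal P(\Gamma)$. Even the complete data have divergence at most $1/4$. Lemma 1 gives the bound $1/(16\sqrt N)$.

**Second lower bound.** We hide hard positives among easy negatives with the same $p$. The number of negatives is chosen so that no value of $p$ is a good target for the expert. For $\theta\in\{0,2/5\}$, let $P_\theta$ put mass

$$\tfrac18\{1-\theta w(x)\}\,\Gamma(dx)\quad\text{on }(Y,p)=(1,x),$$

$$\tfrac18\{1+nw(x)^2+\theta w(x)\}\,\Gamma(dx)\quad\text{on }(Y,p)=(0,x).$$

By (5), these masses total at most $3/8$. Put the remaining mass on $(1,1)$.

Only the items in the first line are hard, so both populations lie in $\mathcal P(\Gamma)$. They give $p$ the same law, and their prevalences differ by $\delta/20$.

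We have $P_\theta(Y=1\mid p=x)=(1-\theta w)/(2+nw^2)$, which is at most $1/2$. In Lemma 2, with $P=P_0$ and $P'=P_\theta$ for $\theta=2/5$, it follows that $k(1)=0$ and

$$k(x)\le\frac{2\theta^2w(x)^2}{2+nw(x)^2}.$$

In particular $nk(x)\le2\theta^2$ for every $x$. By Lemma 2 and (5),

$$\mathrm{KL}\le\frac{\theta^2}2\int Nx\,w(x)^2\,\Gamma(dx)+2\theta^2\le\frac{5\theta^2}{2}=\frac25 .$$

Lemma 1 gives the bound $\delta/80$. The larger of the two lower bounds is at least $(N^{-1/2}+\delta)/96$. ∎

**The tabulated rates.** Let $n=0$ and $\Gamma\ne0$. Equation (3) forces $N\delta\to\infty$, and it can be rewritten as

$$N\delta^2=\int\frac{\Gamma(dx)}{x+1/(N\delta)}.$$

Hence $N\delta^2\to\int x^{-1}\Gamma(dx)$, which proves the root-$N$ criterion. If $\Gamma[0,x]=x^\gamma$, the right side is of order $(N\delta)^{1-\gamma}$ for $\gamma<1$ and $\log(N\delta)$ for $\gamma=1$. This gives the two middle rows. Finally, (3) gives $\delta\ge\Gamma\{0\}$.

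## Appendix D. The Exact Constant

We prove Theorem 2.

**Upper bound.** Averaging $r$ recodings leaves the mean of $W$ unchanged and divides its variance by $r$. The calculation in Appendix A gives $\mathbb E_\circ M=Y$ and

$$\mathbb E_\circ(M-Y)^2=\frac{(1-q)^2(1+q+1/r)}{2q}\le\Big(1+\frac1r\Big)\frac{1-q}{2q}.$$

Taking expectations and adding $\operatorname{Var}Y\le1/4$ proves the first assertion. Letting $r\to\infty$ gives the upper half of the second.

**Lower bound.** Fix $\kappa'\in(0,\kappa)$ and a small $x>0$. Define $P_t$ as follows.

- With probability $\sqrt x$, let $p=x$ and $Y\sim\text{Bernoulli}(\mu_t)$, where $\mu_t=\kappa'(x+t/2)/\sqrt x$.
- With probability $(1-\sqrt x)/2+t/4$, let $Y=p=1$.
- With the remaining probability, let $Y=p=0$.

At $t=0$ the mean error odds are at most $\kappa'+x^{3/2}/(1-x)$. For small $x$, there is thus an $\eta>0$ such that $P_t\in\mathcal P_\kappa$ and $0<\mu_t<1$ for all $|t|\le\eta$. The prevalence is affine in $t$, with slope $v=1/4+\kappa'/2$.

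Enlarge the transcript as in Lemma 2. Its score is the sum of the scores of the $p_i$ and the conditional scores of the revealed $Y_i$. These are martingale differences, so their Fisher informations add. The total is at most $N\mathcal I(t)+Cn$, where $C$ does not depend on $N$ or on the procedure. The function $\mathcal I$ is continuous, and

$$\mathcal I(0)=\frac1{4(1-\sqrt x)}+\frac{\kappa'(1-x)}{2(1-\kappa'\sqrt x)}.$$

The first term is the information in $p$. The second comes from the initial disagreements and equals $\sqrt x\cdot2x(1-x)\,\dot\mu_0^2/\{\mu_0(1-\mu_0)\}$.

Choose a smooth prior density on $[-\eta,\eta]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_\eta$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by

$$\frac{v^2}{N\sup_{|t|\le\eta}\mathcal I(t)+Cn+\mathcal I_\eta}.$$

Multiply by $N$. Then let $N\to\infty$, $\eta\to0$, and $x\to0$, in that order. Since $\mathcal I(0)\to v$, the limit is $v$. Finally let $\kappa'\uparrow\kappa$. ∎

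## Appendix E. Confidence Intervals

We prove Theorem 3.

**Coverage.** Theorem 4 of Maurer and Pontil (2009) concerns $N\ge2$ i.i.d. variables in $[0,1]$ with sample variance $s^2$. It states that, with probability at least $1-\eta$, their mean exceeds their sample mean by at most

$$\sqrt{\frac{2s^2\log(2/\eta)}N}+\frac{7\log(2/\eta)}{3(N-1)}.$$

Since $\rho>0$, we have $\mathbb EM=\psi$ under every population. Also $M\in[1-b,b]$. Rescaling and applying the bound to both tails with $\eta=\alpha/2$ proves (a).

**Length.** On hard items,

$$\frac1{m(q)}=w(q)\Big\{\delta+\frac1{m(q)}\Big\}\le w(q)\Big(\delta+\frac1n\Big).$$

Proposition 1(c) therefore gives

$$\frac{\mathbb Es^2}{N}=\frac{\operatorname{Var}M}{N}\le\frac{11}{4N}+5\delta\Big(\delta+\frac1n\Big)\le5\varepsilon^2 .$$

Since $2b-1\le3N/n$, the second term of the half-width is at most $14\ell/n$. By Jensen's inequality, the expected length is at most $2(\sqrt{10\ell}+14\ell)\varepsilon$. This is at most $32\ell\varepsilon$ because $\ell\ge\log32$.

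**Lower bound.** By Lemma 1, the two pairs in Appendix C give expected lengths of at least $1/(16\sqrt N)$ and $\delta/80$.

For a third pair, let $p=0$ always. Compare $Y=0$, which lies in $\mathcal P(\Gamma)$, with $Y\sim\text{Bernoulli}(1/(2n))$. Couple the two transcripts so that they agree until an expert returns 1. Under the first population the expected number of expert labels is at most $n$, so the coupling fails with probability at most $1/2$. Lemma 1 gives expected length at least $1/(8n)$ under the first population.

The largest of the three bounds is at least $\varepsilon/104$. ∎

## Appendix F. General Pipelines

We prove Theorem 4.

**Validity and cost.** Let $d=\mathbb E_\circ[(1-F_0)\Delta_0]$. The uncorrected label $F_0Y+(1-F_0)L_0$ has conditional mean $Y-d$. The sum in (4) contributes

$$a\sum_{j=1}^{b-1}(1-a)^{j-1}d=d\{1-(1-a)^{b-1}\}.$$

If $\rho>0$, the floor term contributes the remaining $d(1-a)^{b-1}$. If $\rho=0$ and $a>0$, that remainder is zero. Hence $\mathbb E_\circ M=Y$.

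Reruns after an original flag number at most $a\sum_{j\ge1}(1-a)^{j-1}\le1$ in expectation. Reruns caused by the floor number at most $\rho(b-1)\le1$ in expectation.

**Moments.** Let $\xi$ be the total correction in (4), with each $\Delta_j$ replaced by $|\Delta_j|$. The calculation above gives $\mathbb E_\circ\xi\le e$, so $\mathbb E_\circ|M-Y|\le2e$. Also $\xi\le1/\rho$.

For $a>0$, expanding the square gives

$$\mathbb E_\circ\Big(F_0\sum_{1\le j<\tau}|\Delta_j|\Big)^2\le a\Big\{\sum_{j\ge1}(1-a)^{j-1}e+2\sum_{1\le j<k}(1-a)^{k-2}e^2\Big\}=e+\frac{2e^2}a\le\frac{2e}a,$$

where the last step uses $e\le1-a$. The floor term has second moment at most $eb(1-a)^{b-1}\le e/a$. The two terms are never both nonzero, so

$$\mathbb E_\circ\xi^2\le e\min(3/a,\ 1/\rho)\le\frac{4e}{a+\rho}.$$

Since $(M-Y)^2\le\xi^2+(1-F_0)|\Delta_0|$, we obtain

$$\mathbb E_\circ(M-Y)^2\le\frac{6e}{a+\rho}.$$

This bound is at most 6 when $a\ge1/2$.

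**Upper bounds.** The class condition gives $\mathbb E[e\,w(a)]\le\delta$. Use the decomposition of Appendix C with $a$ in place of $q$. It yields

$$\mathbb E|\hat\psi-\psi|\le(\tfrac12+\sqrt6)N^{-1/2}+(4+\sqrt{12})\,\delta\le8(N^{-1/2}+\delta).$$

In Appendix E we again have $M\in[1-b,b]$, and now $\operatorname{Var}M/N\le\frac{25}{4}\varepsilon^2$. Coverage is unchanged. The expected length is at most $2(\sqrt{25\ell/2}+14\ell)\varepsilon\le32\ell\varepsilon$.

**Lower bounds.** Take the screening pipeline with $L_j=0$ and $F_j\sim\text{Bernoulli}(p)$. Then $a=p$ and $e=Y(1-p)$. Every population placed in $\mathcal P(\Gamma)$ in Appendices C and E also lies in the redefined class.

In Lemma 2, the probability of an initial adjudication becomes $p$. This is at most $2p(1-p)$ when $p<1/2$, and $k(1)=0$ in the construction of Appendix C. All three two-point bounds therefore hold unchanged. ∎
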